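# One parameter destroys the generic well-posedness of monotone variational inclusions in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coercive maximal monotone inclusion in a reflexive Banach space is well-posed for a generic right-hand side. We show that this fails for families, already with one parameter. Given a nonzero vector $f$ in a separable infinite-dimensional Hilbert space, we construct a firmly nonexpansive bijection $A$ with the following property: for every $w$, the uniquely solvable equation $Ax=w+pf$ fails to be well-posed in the generalized sense for almost every $p\in\mathbf R$. A coercive maximal monotone example with $d$ parameters exists in every separable reflexive space that receives a noncompact operator from $\ell_{1+1/d}$. With $d=1$ this covers $L^\rho$ for $1<\rho<\infty$.

In the other direction, one generic $w$ makes the problem for a coercive maximal monotone $A$ well-posed in the generalized sense for all $p\in\mathbf R$ in two cases: in $\ell_\rho$ with $1<\rho<3/2$, and in Hilbert space when $A$ is $51$-cyclically monotone. We apply these results to systems with a scalar coupling and to optimization problems with inclusion constraints.

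*Keywords:* Parametric well-posedness, monotone variational inclusion, generic perturbation, measure of noncompactness, optimization problem with constraint.

*2020 MSC:* 49K40, 47H05, 49J40, 90C31.

## 1. Introduction

Following Tykhonov [16], a problem is called well-posed when it has a unique solution that attracts all approximating sequences. It is well-posed in the generalized sense when it is solvable and each approximating sequence clusters at a solution. These notions were carried from minimization to variational inequalities and monotone inclusions in [3, 7, 9].

Ceng, Liou, Yao, Yao and Lo [1] studied parametric systems of quasivariational inclusions and optimization problems constrained by them. Their definition asks for well-posedness at *every* value of the parameter. They characterized it by the diameter and the Kuratowski measure of approximate solution sets. In finite dimensions, under continuity and boundedness assumptions, they showed that it reduces to solvability or unique solvability [1, Theorems 3.10, 3.11 and 4.7].

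In infinite dimensions no such reduction holds, and the usual remedy is a small perturbation. If $A$ is coercive and maximal monotone on a reflexive space $X$, Kenderov's theorem [6] shows that $w\in Ax$ is well-posed for generic $w\in X^*$. For a finite-dimensional space $P\subseteq X^*$ of parameters, consider
$$(\mathrm{VIP})_{w,p}:\qquad \text{find } x\in X \text{ such that } w+p\in Ax .$$
The definition in [1] then leads to a question. *Can one perturbation $w$ make $(\mathrm{VIP})_{w,p}$ well-posed, at least in the generalized sense, for all $p\in P$?*

The parametric variational principles of Georgiev [5] and of Deville and Procházka [2] do not answer this. They concern convex minimization, and their perturbations vary with the parameter. Generic principles for two-level problems, with bounded continuous perturbations, are given in [4].

The closest earlier work is on differentiability. Matoušek and Matoušková [10] found a norm on $\ell_2$ whose points of Fréchet differentiability form an Aronszajn null set, although by Lindenstrauss and Preiss [8] its points of nondifferentiability are $\Gamma$-null; see also [17]. Preiss and Tišer [12] constructed a $\sigma$-porous set whose complement is null on every line. Exceptional sets of monotone operators are much more restricted, being angle-small [13]. To our knowledge it was not known whether such a set can meet every line parallel to a given one.

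We show that in Hilbert space the answer to the question is negative already for $\dim P=1$. For a suitable $A$, whatever $w$ is chosen, almost every member of the family is ill-posed, although every member has a unique solution (Theorem 3.5). The same holds in the reflexive Lebesgue and Sobolev spaces. In all these spaces, therefore, generic well-posedness of coercive maximal monotone inclusions admits no parameter at all. As a consequence, an arbitrarily weak scalar coupling can make a monotone equation in Hilbert space ill-posed for every right-hand side (Theorem 4.3).

The phenomenon depends on both the space and the operator. For one parameter the answer is positive in $\ell_\rho$ with $1<\rho<3/2$. It is also positive in Hilbert space for $51$-cyclically monotone operators, so our example cannot be a subdifferential (Theorem 3.7). We do not decide the case $3/2\le\rho<2$, nor whether one example can serve all directions at once; we obtain any countable set of directions.

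The idea of placing defects at a dense sequence of points, each in a fresh coordinate direction, comes from constructions such as [10, 12]. Bending a path towards the defects, as in Theorem 3.7, is in the spirit of [8]. The main new ingredient is the monotone map of Proposition 3.2.

## 2. Preliminaries

Throughout, $X$ is a real separable reflexive Banach space, and "generic" means "in a dense $G_\delta$ set". We write $c_{00}$ for the finitely supported sequences, $e_j$ for the unit vectors, and $\mu$ for the Kuratowski measure of noncompactness. A bounded set within distance $\eta$ of a finite-dimensional subspace has $\mu\le2\eta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive constant factors.

**Definition 2.1.** An operator $A:X\to2^{X^*}$ is *$n$-cyclically monotone* if
$$\sum_{i=1}^n\langle q_i,x_{i+1}-x_i\rangle\le0$$
whenever $q_i\in Ax_i$ and $x_{n+1}=x_1$. For $n=2$ it is called *monotone*. We call $A$ *coercive* if $A^{-1}$ maps bounded sets to bounded sets. A map $A$ on a Hilbert space is *firmly nonexpansive* if $\|Ax-Ax'\|^2\le\langle Ax-Ax',x-x'\rangle$.

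Cyclic monotonicity of each order passes to $A^{-1}$. Subdifferentials of convex functions are cyclically monotone of all orders.

**Lemma 2.2** ([11, 14, 15]). *In a reflexive space the following hold.*

(i) *Every monotone operator has a maximal monotone extension. Maximality is preserved by inversion and by adding a bounded linear monotone operator.*

(ii) *A maximal monotone operator that maps bounded sets to bounded sets has nonempty, convex, weakly compact values at all points. It is norm-to-weak upper semicontinuous and has a closed graph.*

(iii) *An everywhere defined, single-valued, norm-to-weak continuous monotone map is maximal monotone.*

(iv) *If $T$ is maximal monotone on a Hilbert space, then $(I+T)^{-1}$ is everywhere defined and firmly nonexpansive.*

## 3. Well-posedness for parametric monotone variational inclusions

**Definition 3.1.** A sequence $\{x_n\}$ is *approximating* for $(\mathrm{VIP})_{w,p}$ if $\operatorname{dist}(w+p_n,Ax_n)\to0$ for some $p_n\to p$ in $P$. The problem is *well-posed in the generalized sense* if it is solvable and every approximating sequence has a subsequence converging to a solution. It is *well-posed* if, in addition, the solution is unique.

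For the construction, fix an integer $d\ge1$ and put
$$r=1+1/d,\qquad s=d+1,\qquad \gamma_j=4^{-j}.$$
The exponents $r$ and $s$ are conjugate.

For $d=1$ our starting point is the cubic map $x\mapsto\big(x_j\sum_{i\ge j}x_i^2\big)_j$, which is monotone by summation by parts. We modify it so that each relatively large coordinate lowers the weight of all later ones, without losing monotonicity. This feedback produces the uniform bound (iii) below.

**Proposition 3.2.** *There are constants $C,\eta>0$, depending only on $d$, with the following property. For every $n$ there are a diffeomorphism $\Phi$ of $O=(0,\infty)^n$ onto itself and functions $D_1,\dots,D_n\ge0$ on $O$ such that, for $x,x'\in O$ and $a=\Phi(x)$:*

(i) *$0\le a_j-2\gamma_jx_j\le Cx_j^{r-1}\|x\|_r^r$ and $\|x\|_r^r\le C(1+\|a\|_s^s)$;*

(ii) *the number*
$$\langle\Phi(x)-\Phi(x'),x-x'\rangle-2\sum_j\gamma_j(x_j-x_j')^2$$
*is nonnegative, and it is at least $D_k(x)$ if $\sum_{j\ge k}(x_j')^r\le\eta\sum_{j\ge k}x_j^r$;*

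(iii) *the sum of $a_k^{d/2}$ over all $k$ with $D_k(x)+\gamma_kx_k^2<a_k$ is at most $C$.*

*Proof.* Implied constants depend only on $d$. In particular they do not depend on the small number $\varepsilon$ below, until $\varepsilon$ is fixed at the end of Step 3.

*Step 1: a scalar function.* For scalars $x,\tau>0$ put
$$z=\frac{\tau}{x^{r-1}},\qquad \kappa=\frac1{1+z^{1/4}},\qquad L(x,\tau)=x^r\tau(1+\varepsilon\kappa).$$
We have $z\,d\kappa/dz=-\kappa(1-\kappa)/4$. Hence, for small $\varepsilon$,
$$L_x\asymp x^{r-1}\tau,\qquad L_{xx}\asymp x^{r-2}\tau,\qquad L_\tau\asymp x^r,\qquad |L_{x\tau}|\lesssim x^{r-1},$$
and
$$b:=-L_{\tau\tau}=\frac{\varepsilon x^r}{16\tau}\,\kappa(1-\kappa)(3+2\kappa).\tag{3.1}$$
It follows that
$$0<b\tau\lesssim\varepsilon x^r,\qquad |xb_x|+|\tau b_\tau|\lesssim b,\qquad b\lesssim x^{r-(r-1)/4}\,\tau^{-3/4}.\tag{3.2}$$

*Step 2: an auxiliary system.* For $x,\tau\in O$ write
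$$b_j=b(x_j,\tau_j),\qquad \lambda_j=L_\tau(x_j,\tau_j),\qquad \omega_0=1,\qquad \omega_j=1+\sum_{i\le j}b_i .$$
Consider the equations
$$\omega_{j-1}\tau_j=\sum_{i\ge j}\lambda_i,\qquad j=1,\dots,n.\tag{3.3}$$
They have a solution $\tau$ for every $x$. Indeed, on the cube $[\theta,1/\theta]^n$ we have $\omega_n\le1+C(x)\theta^{-3/4}$. So for small $\theta$ the map $\tau\mapsto(\omega_{j-1}^{-1}\sum_{i\ge j}\lambda_i)_j$ preserves this cube, and Brouwer's theorem applies.

Put $\tau_{n+1}=0$, $\Delta_j=\tau_j-\tau_{j+1}$, $m_j=\lambda_j+b_j\tau_j$ and $M_j=\sum_{i\ge j}x_i^r$. At a solution of (3.3),
$$\lambda_j=\omega_{j-1}\tau_j-\omega_j\tau_{j+1},\qquad m_j=\omega_j\Delta_j\asymp x_j^r,\qquad \omega_{j-1}\tau_j\asymp\omega_j\tau_j\asymp M_j.\tag{3.4}$$
Thus $\tau_j$ decreases with $j$. Moreover $\tau_1\lesssim\|x\|_r^r$ and $x_n^r\lesssim\tau_n+C(x)\tau_n^{1/4}$, with $C(x)$ locally bounded. Hence the solutions $\tau$ stay in a compact subset of $O$ when $x$ does.

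*Step 3: the infinitesimal estimate.* Let $(h,v)$ solve the linearization of (3.3) at a solution $(x,\tau)$, and put $v_{n+1}=0$. A dot denotes differentiation in the direction $(h,v)$. With derivatives of $L$ evaluated at $(x_j,\tau_j)$, set
$$Q=\sum_j h_j(L_{xx}h_j+L_{x\tau}v_j),\qquad N=\sum_j\big(x_j^{r-2}\tau_jh_j^2+b_jv_j^2\big),\qquad u_j=\frac{\dot\omega_j}{\omega_j}.$$
We claim that, for small $\varepsilon$,
$$Q\gtrsim N\qquad\text{and}\qquad \omega_j\tau_j^2u_j^2\lesssim N\quad(1\le j\le n).\tag{3.5}$$

Since $\dot\lambda_j=L_{x\tau}h_j-b_jv_j$, we have
$$Q=\sum_j\big(L_{xx}h_j^2+b_jv_j^2+v_j\dot\lambda_j\big).$$
Differentiating the first identity in (3.4) and summing by parts gives
$$\sum_j v_j\dot\lambda_j=\sum_j\big(\omega_{j-1}v_j^2-\omega_jv_jv_{j+1}\big)-\sum_j\tau_{j+1}\dot\omega_j(v_j-v_{j+1}).$$
By $2v_jv_{j+1}\le v_j^2+v_{j+1}^2$, the first sum on the right is at least $-\frac12\sum_j b_jv_j^2$. The second identity in (3.4) gives $\dot\omega_j(v_j-v_{j+1})=u_j\dot m_j-m_ju_j^2$. Therefore
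$$Q\ge\sum_j\big(L_{xx}h_j^2+\tfrac12b_jv_j^2\big)-\sum_j\tau_j|u_j\dot m_j|.\tag{3.6}$$

Let $\xi_j=|h_j|/x_j+|v_j|/\tau_j$. By (3.2) we have $|\dot b_j|\lesssim b_j\xi_j$. Since $\dot m_j=L_{x\tau}h_j+\tau_j\dot b_j$, we also have $|\dot m_j|\lesssim x_j^{r-1}|h_j|+b_j|v_j|$. Consequently
$$\sum_j\frac{\tau_j\dot m_j^2}{m_j}\lesssim N,\qquad \sum_jb_j\tau_j^2\xi_j^2\lesssim N.\tag{3.7}$$
Next, (3.2) and (3.4) give
$$\sum_{i\le j}\frac{b_i}{\tau_i}\lesssim\varepsilon\,\omega_j\sum_{i\le j}\frac{\Delta_i}{\tau_i^2}\le\frac{2\varepsilon\,\omega_j}{\tau_j}.$$
Applying the Cauchy–Schwarz inequality to $\dot\omega_j=\sum_{i\le j}\dot b_i$, we obtain
$$\omega_j\tau_ju_j^2\lesssim\varepsilon\sum_{i\le j}b_i\tau_i\xi_i^2.\tag{3.8}$$

Multiply (3.8) by $\tau_j$. Since $\tau_j\le\tau_i$ for $i\le j$, (3.7) gives the second assertion of (3.5).

Now multiply (3.8) by $\Delta_j$ and sum over $j$. Since $\sum_{j\ge i}\Delta_j=\tau_i$, we get $\sum_j m_j\tau_ju_j^2\lesssim\varepsilon N$. By (3.7) and Cauchy–Schwarz, the last sum in (3.6) is $\lesssim\sqrt\varepsilon\,N$. This proves (3.5) for a sufficiently small $\varepsilon$, which we now fix.

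*Step 4: definition of $\Phi$ and proof of (i).* If $h=0$, then $Q=0$, and (3.5) forces $v=0$. So the solutions of (3.3) form a manifold whose projection $(x,\tau)\mapsto x$ is a local diffeomorphism. By Step 2 this projection is proper and onto, hence a covering of $O$. As $O$ is simply connected, there is a smooth solution $\tau=\tau(x)$. Define
$$\Phi_j(x)=L_x(x_j,\tau_j(x))+2\gamma_jx_j .$$

The first part of (i) follows from $\tau_j\lesssim\|x\|_r^r$. For the second, let $l$ be the first index with $\tau_l\le1$, or $l=n+1$ if there is none. For $j<l$ we have $x_j^{r-1}\lesssim a_j$, so $\sum_{j<l}x_j^r\lesssim\|a\|_s^s$. If $l\le n$, then also
$$M_l\lesssim\omega_{l-1}\tau_l\le1+\sum_{j<l}b_j\tau_j\lesssim1+\sum_{j<l}x_j^r .$$
This proves (i).

By (i), the map $\Phi:O\to O$ is proper. By (3.5), its derivative is positive definite. It is therefore injective on the convex set $O$, with open and closed image. Hence $\Phi$ is a diffeomorphism onto $O$.

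*Step 5: proof of (ii).* Put $h=x-x'$ and $x(t)=x'+th$. The number in (ii) equals $\int_0^1Q(t)\,dt$, which is nonnegative.

Suppose that $\sum_{j\ge k}(x_j')^r\le\eta M$, where $M=M_k(x)$ and $\eta\le1$. Let $t\in[\frac12,1]$, and evaluate $\tau,\omega,\Delta$ at $x(t)$. Then $M_k(x(t))\asymp M$, and (3.4) gives
$$\sum_{j\ge k}x_j(t)^r\tau_j\gtrsim\omega_k\sum_{j\ge k}\Delta_j\tau_j\ge\tfrac12\omega_k\tau_k^2\asymp M\tau_k .$$
Indices with $x_j'>x_j/2$ satisfy $x_j(t)\le2x_j'$, so they contribute at most $4\eta M\tau_k$ to the left side. The other indices satisfy $|h_j|\ge x_j(t)/2$. For small $\eta$ we conclude that
$$N(t)\gtrsim M\tau_k\asymp g(t)^2,\qquad\text{where } g(t)=M\,\omega_k(x(t))^{-1/2}.$$
Moreover, by (3.5),
$$g'(t)^2=\tfrac14g(t)^2u_k^2\asymp\omega_k\tau_k^2u_k^2\lesssim N(t).$$
Hence
$$\int_0^1Q\,dt\gtrsim\int_{1/2}^1\big(g^2+g'^2\big)\,dt\gtrsim g(1)^2\asymp\omega_k(x)\tau_k(x)^2 .$$
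So (ii) holds with $D_k=c\,\omega_k\tau_k^2$ for a small $c>0$ depending only on $d$.

*Step 6: proof of (iii).* Let $D_k+\gamma_kx_k^2<a_k$.

If $a_k\le4\gamma_kx_k$, then $x_k<4$ and $a_k\le16\gamma_k$. Such indices contribute a bounded amount.

Otherwise $a_k\lesssim x_k^{r-1}\tau_k$. Then $D_k<a_k$ gives $z_k:=\tau_k/x_k^{r-1}\lesssim1/\omega_k\le1$. By (3.1), $b_k\gtrsim x_kz_k^{-3/4}$. Since $d(r-1)=1$,
$$a_k^{d/2}\lesssim x_kz_k^{d/2}\lesssim b_kz_k^{5/4}\lesssim(\omega_k-\omega_{k-1})\,\omega_k^{-5/4}.$$
The sum of the last expressions over all $k$ is at most $\int_1^\infty\omega^{-5/4}\,d\omega=4$. This completes the proof. □

**Proposition 3.3.** *There are a map $G:c_{00}\to c_{00}$, sets $I(a)\subseteq\operatorname{supp}a$ and a constant $C$ such that, for all $a,a'\in c_{00}$:*

(i) *$\operatorname{supp}G(a)\subseteq\operatorname{supp}a$ and $\|G(a)\|_r^r\le C(1+\|a\|_s^s)$;*

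(ii) *$\Theta(a,a'):=\langle a-a',G(a)-G(a')\rangle-\sum_j\gamma_j\big(G_j(a)-G_j(a')\big)^2\ge0$;*

(iii) *$\Theta(a,a')\ge|a_k|$ whenever $k\notin I(a)$ and $a_j'=0$ for all $j\ge k$;*

(iv) *$\sum_{k\in I(a)}|a_k|^{d/2}\le C$.*

*Proof.* Let $\Phi_n$ be the map of Proposition 3.2 in dimension $n$, and put
$$x^n(a)=\Phi_n^{-1}\big((|a_j|+\gamma_n/n)_{j\le n}\big).$$
By Proposition 3.2(i), these vectors are bounded in $\ell_r$. Their coordinates on $\operatorname{supp}a$ are bounded away from zero. Their other coordinates are at most $1/n$, so that part tends to zero in $\ell_r$.

Fix a free ultrafilter $\mathcal U$ on $\mathbf N$ and define
$$G_j(a)=\operatorname{sign}(a_j)\lim_{\mathcal U}x_j^n(a).$$
Let $I(a)$ consist of those $k\in\operatorname{supp}a$ that satisfy the condition in Proposition 3.2(iii) at $x^n(a)$ for $\mathcal U$-almost all $n$. Then (i) and (iv) hold.

We have $|a_j|\ge2\gamma_j|G_j(a)|$, so $a_j-\gamma_jG_j(a)$ and $G_j(a)$ both have the sign of $a_j$. Comparing term by term gives $\Theta(a,a')\ge\Theta(|a|,|a'|)$. We may therefore assume $a,a'\ge0$. Passing to the limit in Proposition 3.2(ii) yields (ii).

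In (iii) we may assume $a_k>0$. The tail condition of Proposition 3.2(ii) then holds for $x^n(a)$ and $x^n(a')$ when $n$ is large. As $G_k(a')=0$ and $k\notin I(a)$, we get
$$\Theta(a,a')\ge\gamma_kG_k(a)^2+\lim_{\mathcal U}D_k(x^n(a))\ge a_k .\qquad\square$$

Let $Y=\mathbf R^d\times\ell_s$ with the norm $(|t|^2+\|a\|_s^2)^{1/2}$, so that $Y^*=\mathbf R^d\times\ell_r$.

**Proposition 3.4.** *For every $\delta>0$ there are an everywhere defined, single-valued, maximal monotone map $T_0:Y\to Y^*$, bounded on bounded sets, an infinite set $\Lambda\subseteq\mathbf N$, and points $y_k=(t_k,a^k)$ for $k\in\Lambda$, such that:*

(i) *$a^k_j=0$ for $j\ge k$, and the $\ell_r$-component of $T_0(y_k)$ has $k$-th coordinate $1$ and all later coordinates $0$;*

(ii) *the set $E$ of cluster points of the sequence $\{y_k\}$ satisfies*
$$\operatorname{meas}\{t\in\mathbf R^d:(t,a)\notin E\}\le\delta\qquad\text{for every } a\in\ell_s .$$

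*Proof.* We may assume that $\delta$ is less than the volume of a ball of radius $1/2$ in $\mathbf R^d$. For a large constant $K$ define radii $R_j(a)>0$ by
$$KR_j(a)^2=2\gamma_j+|a_j|\,\mathbf 1_{I(a)}(j).$$
By Proposition 3.3(iv), we can fix $K$ so that, for every $a\in c_{00}$, balls with these radii have total volume at most $\delta$.

Consider the pairs $(a,U)$ in which $a\in c_{00}$ has rational coordinates and $U\subseteq\mathbf R^d$ is an open ball with rational center and radius. List them as $(a^k,U_k)$, each infinitely often, so that $a_j^k=0$ for $j\ge k$. Inductively, put $k$ in $\Lambda$ if there is $t_k\in U_k$ with
$$|t_k-t_j|>R_j(a^k)\qquad\text{for all } j\in\Lambda,\ j<k,\tag{3.9}$$
and in that case choose such a $t_k$.

Let $a$ be rational, and let $t$ lie outside all the closed balls $B(t_j,R_j(a))$, $j\in\Lambda$. Every step $k$ with $a^k=a$ and $t\in U_k$ succeeds, because $t$ itself is a possible choice. Hence $(t,a)\in E$. This proves (ii) for rational $a$. Since $E$ is closed, Fatou's lemma extends (ii) to all $a\in\ell_s$.

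Define
$$u_k=\big(2Kt_k,\;G(a^k)+e_k\big),\qquad B(\xi,x)=\Big(\frac{\xi}{4K},\ \big(\tfrac12\gamma_jx_j\big)_j\Big).$$
The linear operator $B:Y^*\to Y$ is bounded, and $\langle Bu,u\rangle>0$ for $u\ne0$. For $j<k$ in $\Lambda$ we have $\langle a^k-a^j,e_k-e_j\rangle=-a_j^k$. Therefore
$$\big\langle y_k-y_j-B(u_k-u_j),\,u_k-u_j\big\rangle\ge K|t_k-t_j|^2+\Theta(a^k,a^j)-|a_j^k|-2\gamma_j .$$
The right side is nonnegative by (3.9) and Proposition 3.3(ii), (iii).

So the pairs $(u_k,y_k-Bu_k)$ lie in the graph of a maximal monotone operator $M:Y^*\to2^Y$. The operator $T_0=(M+B)^{-1}$ is maximal monotone. It is at most single-valued because $M+B$ is strictly monotone. It satisfies $T_0(y_k)=u_k$, which gives (i).

Finally, let $u=T_0(y)$, and choose a unit vector $v$ with $\langle v,u\rangle=\|u\|$. By (ii), some $y_k$ lies within distance $1$ of $y+2v$. Then
$$\|u\|\le\langle y_k-y,u\rangle\le\langle y_k-y,u_k\rangle\le3\|u_k\| .$$
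By Proposition 3.3(i), $T_0$ is bounded on bounded sets. By Lemma 2.2(ii), it is everywhere defined. □

**Theorem 3.5.** *Assume that there is a noncompact bounded linear operator from $\ell_{1+1/d}$ into $X$. Let $P_1,P_2,\dots$ be $d$-dimensional subspaces of $X^*$. Then there is a coercive maximal monotone operator $A:X\to2^{X^*}$ such that:*

(i) *for every $q\in X^*$, the inclusion $q\in Ax$ has exactly one solution;*

(ii) *for every $i$, every $w\in X^*$ and almost every $p\in P_i$, the problem $(\mathrm{VIP})_{w,p}$ has a bounded approximating sequence with no convergent subsequence.*

*If $X$ is a Hilbert space, $A$ can be taken to be a firmly nonexpansive bijection of $X$.*

*Proof.* First fix one subspace $P$ and a number $\delta>0$. Choose a basis $f_1,\dots,f_d$ of $P$ and biorthogonal vectors $\hat x_1,\dots,\hat x_d\in X$. Compose the given operator with the projection $x\mapsto x-\sum_i\langle f_i,x\rangle\hat x_i$. The composition is still noncompact. So there are disjointly supported unit vectors in $\ell_r$ whose images $g_k$ are bounded away from zero. The $g_k$ are weakly null and are annihilated by $P$.

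Let $\{z_k\}$ be dense in $X$. Passing to a subsequence of $\{g_k\}$, we may assume that the distance from $g_k$ to
$$F_k=\operatorname{span}\{\hat x_1,\dots,\hat x_d,\ z_1,\dots,z_k,\ g_1,\dots,g_{k-1}\}$$
is bounded away from zero. The Hahn–Banach theorem gives a bounded sequence $v_k\in F_k^\perp$ with $\langle v_k,g_k\rangle=1$. This sequence is weakly null.

Define a bounded operator $W:Y^*\to X$ by
$$W(\xi,x)=\sum_i\xi_i\hat x_i+\sum_jx_jg_j,$$
and put $J=W^*:X^*\to Y$. Then $J(w+\sum_i p_if_i)=Jw+(p,0)$. With $T_0$ and $E$ from Proposition 3.4, let
$$T_{P,\delta}=WT_0J .$$
This map is monotone, norm-to-weak continuous and bounded on bounded sets. For every $w$, we have $J(w+p)\in E$ for all $p\in P$ outside a set of measure at most $\delta$, in the chosen coordinates.

Suppose that $Jq\in E$, so that $y_k\to Jq$ along a subsequence. Put
$$\theta_k=\|y_k-Jq\|^{1/2}+1/k,\qquad q_k=q+\theta_kv_k .$$
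By Proposition 3.4(i), $\langle Jv_k,T_0(y_k)\rangle=1$. Monotonicity of $T_0$ at $Jq_k$ and $y_k$ gives, along that subsequence,
$$\langle v_k,T_{P,\delta}\,q_k\rangle\ge1-O\big(\|y_k-Jq\|/\theta_k\big)=1-o(1).\tag{3.10}$$

Now enumerate the maps $T_{P_i,1/m}$, for $i,m\in\mathbf N$, as $T_1,T_2,\dots$, using a fixed basis for each $P_i$. Choose $c_n>0$ so that $T=\sum_n c_nT_n$ converges uniformly on bounded sets. If $X$ is a Hilbert space, add the identity to $T$. By Lemma 2.2, $A=T^{-1}$ is coercive, maximal monotone and satisfies (i). In the Hilbert case it is a firmly nonexpansive bijection.

Fix $i$ and $w$. For almost every $p\in P_i$, the point $q=w+p$ satisfies (3.10) for some summand $T_n$. The map $T'=T-c_nT_n$ is monotone, so
$$\langle v_k,T'q_k\rangle\ge\langle v_k,T'q\rangle\to0 .$$
Hence the bounded sequence $x_k=Tq_k$ satisfies $\liminf\langle v_k,x_k\rangle\ge c_n>0$. As $\{v_k\}$ is weakly null, $\{x_k\}$ has no convergent subsequence. It is approximating because $q_k\in Ax_k$ and $q_k\to q$. This completes the proof. □

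**Corollary 3.6.** *The conclusions of Theorem 3.5 hold with $d=1$ whenever $X$ contains an isomorphic copy of $\ell_2$. This includes $\ell_2$ and the spaces $L^\rho(\Omega)$ and $W^{m,\rho}(\Omega)$, where $1<\rho<\infty$ and $\Omega$ is a nonempty open subset of a Euclidean space. For $X=\ell_\rho$ they hold whenever $d(\rho-1)\ge1$.*

*Proof.* Use the embedding of $\ell_2$ in the first case, and the inclusion $\ell_{1+1/d}\subseteq\ell_\rho$ in the second. □

We turn to positive results for one parameter. Given $f\in X^*\setminus\{0\}$, define the approximate solution sets and their limiting measure of noncompactness by
$$\Omega_m(w,\delta)=\bigcup\big\{A^{-1}(w'+pf):\ |p|\le m,\ \|w'-w\|<\delta\big\},\qquad \beta_m(w)=\inf_{\delta>0}\mu\big(\Omega_m(w,\delta)\big).$$

**Theorem 3.7.** *Let $A$ be coercive and maximal monotone, and let $f\ne0$. Assume one of the following:*

(a) *$X=\ell_\rho$ with $1<\rho<3/2$;*

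(b) *$X$ is a Hilbert space and $A$ is $51$-cyclically monotone.*

*Then for generic $w\in X^*$ we have $\beta_m(w)=0$ for all $m\in\mathbf N$, and $(\mathrm{VIP})_{w,pf}$ is well-posed in the generalized sense for every $p\in\mathbf R$.*

*Proof.* Put $T=A^{-1}$. If all $\beta_m(w)$ vanish, approximating sequences are relatively compact, and Lemma 2.2(ii) gives the last assertion. The sets $\{\beta_m<3\eta\}$ are open, so by Baire's theorem it suffices to show that they are dense. Suppose instead that $\beta_m\ge3\eta>0$ on a closed ball $\mathcal B=B(w_0,R)$.

*Reduction to one operator.* If $x\in T(w+pf)$ and $x'\in T(w'+p'f)$, put $z=p+\langle f,x\rangle$ and $z'=p'+\langle f,x'\rangle$. Monotonicity gives
$$\langle w-w',x-x'\rangle\ge-(p-p')\langle f,x-x'\rangle\ge-\tfrac14(z-z')^2.\tag{3.11}$$

The set-valued map $p\mapsto p+\langle f,T(w+pf)\rangle$ is upper semicontinuous, has compact intervals as values, and tends to $\pm\infty$ with $p$. So for each $z$ we can choose $p$ and $x(z,w)\in T(w+pf)$ with $p+\langle f,x(z,w)\rangle=z$. Monotonicity gives $|p|\le|z-\langle f,x_0\rangle|$ for $x_0\in T(w)$. Hence $x(z,w)$ is bounded on bounded sets.

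Fix a bounded interval containing all values $p'+\langle f,x'\rangle$ with $|p'|\le m$, $x'\in T(w'+p'f)$ and $\|w'-w_0\|\le R+1$. For small $h>0$, let $Z$ be an $h$-net of this interval with $O(1/h)$ points, and set
$$S(w)=\sum_{z\in Z}x(z,w).$$
Then $\|S\|\lesssim1/h$ on $\mathcal B$, with a constant independent of $h$.

We claim that for every $w\in\mathcal B$ and every finite-dimensional subspace $F\subseteq X$ there are a unit vector $v\in F^\perp$ and a vector $x^\sharp$ such that
$$\langle v,x^\sharp\rangle\ge\eta,\qquad \|x^\sharp\|\lesssim1/h,\qquad \langle w''-w,S(w'')-x^\sharp\rangle\ge-h^2\quad\text{for all } w''\in\mathcal B.\tag{3.12}$$
To see this, enlarge $F$ to contain all $x(z,w)$ with $z\in Z$. For arbitrarily small $\delta$, some $x'\in\Omega_m(w,\delta)$ has distance greater than $\eta$ from $F$. Choose a unit vector $v\in F^\perp$ with $\langle v,x'\rangle\ge\eta$. Choose $z\in Z$ within $h$ of the value $z'$ belonging to $x'$, and put $x^\sharp=S(w)-x(z,w)+x'$. Applying (3.11) to each summand gives the lower bound $-h^2/4-O(\delta)$, which proves (3.12).

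*Case (a).* Here $X^*=\ell_{\rho'}$ with $\rho'>3$. For large $n$ let
$$c=(2n)^{-1/\rho'},\qquad \lambda=R/n,\qquad h^2=\eta c\lambda/8 .$$
Start with $u_0=0$ and $w_1=w_0$. For $j=1,\dots,n$, take $v_j$ and $x_j^\sharp$ from (3.12) at $w_j$, and set
$$u_j=u_{j-1}+cv_j,\qquad w_{j+1}=w_j+\lambda u_j .$$
By including enough unit vectors in $F$, we arrange that $\|u_j\|^{\rho'}\le\|u_{j-1}\|^{\rho'}+2c^{\rho'}$. Hence $\|u_j\|\le1$ and $w_j\in\mathcal B$.

Apply (3.12) at both $w_j$ and $w_{j+1}$, with $w''$ their midpoint. This gives $\langle u_j,x_{j+1}^\sharp-x_j^\sharp\rangle\ge-4h^2/\lambda$, and so
$$\langle u_{j+1},x_{j+1}^\sharp\rangle\ge\langle u_j,x_j^\sharp\rangle+c\eta/2 .$$
Therefore
$$n^{1-1/\rho'}\lesssim\|x_n^\sharp\|\lesssim1/h\asymp n^{(1+1/\rho')/2}.$$
Since $\rho'>3$, this is false for large $n$.

*Case (b).* The map $S$ is $51$-cyclically monotone. Indeed, fix $z$ and a cycle $w_1,\dots,w_{51}$, and write $x_i=x(z,w_i)$ and $\xi_i=\langle f,x_i\rangle$. Cyclic monotonicity of $T$ gives
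$$\sum_i\langle w_{i+1}-w_i,x_i\rangle\le\sum_i(\xi_{i+1}-\xi_i)\xi_i\le0 .$$

Let $h^2=\eta\lambda/2$ with $\lambda>0$ small. We prove the following statement by induction on $i\ge0$. If $B(w,2\cdot21^i\lambda)\subseteq\mathcal B$ and $F$ is finite-dimensional, then there is $y\perp F$ with
$$\|y\|\le21^i\lambda,\qquad \langle y,S(w+y)\rangle\ge98^i\eta\lambda/2.\tag{3.13}$$

For $i=0$, take $y=\lambda v$ in (3.12). For the inductive step, put $\zeta_0=w$ and
$$\zeta_j=w+3(y_1+\dots+y_{j-1})+y_j\quad(1\le j\le50),\qquad y_{50}=0 .$$
For $j\le49$, the vector $y_j$ is given by (3.13) at the point $w+3(y_1+\dots+y_{j-1})$. We take it orthogonal to $F$, to the earlier $y$'s and to $S(\zeta_{j-1})$. Then $\langle\zeta_1-\zeta_0,S(\zeta_0)\rangle=0$, and
$$\langle\zeta_{j+1}-\zeta_j,S(\zeta_j)\rangle=2\langle y_j,S(\zeta_j)\rangle\ge98^i\eta\lambda\qquad(1\le j\le49).$$
The vector $y=\zeta_{50}-\zeta_0=3\sum_j y_j$ has norm at most $21^{i+1}\lambda$. The cyclic inequality for $\zeta_0,\dots,\zeta_{50}$ now gives (3.13) for $i+1$.

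Finally, take $w=w_0$ and $\lambda=21^{-i}R/2$. Then (3.13) and $\|S\|\lesssim1/h$ give $98^i\lesssim21^{3i/2}$. This is false for large $i$, because $98^2>21^3$. This completes the proof. □

**Remark 3.8.**

(a) Theorem 3.5 also gives variational inequalities of the kind covered by the formulation in [1]. In Hilbert space, fix $m$ and a closed ball $C\supseteq A^{-1}(B(0,2m+1))$. For $\|w\|,\|p\|\le m$, the inequality
$$\langle Ax-w-p,u-x\rangle\ge0\qquad\text{for all } u\in C$$
has a unique solution in $C$, since $A$ is strictly monotone. The sequences in Theorem 3.5(ii) eventually lie in $C$ and satisfy it with errors tending to zero. Thus the equivalences in [1, Theorems 3.10 and 3.11] do not extend to weakly compact feasible sets, even for Lipschitz strictly monotone operators and after a generic perturbation.

(b) For a fixed $p$, Kenderov's theorem [6] makes $(\mathrm{VIP})_{w,p}$ well-posed for generic $w$. In the spaces of Corollary 3.6 that admit $d=1$, the number of parameters in Theorem 3.5 is therefore the least possible. We have not tried to minimize the order $51$ in Theorem 3.7(b).

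## 4. Well-posedness for systems and for optimization problems with constraints

Let $\sigma:X\to\mathbf R$ be bounded and continuous, let $H:\mathbf R\times X\to\mathbf R$ be lower semicontinuous, and let $m\in\mathbf N$. For $w\in X^*$ and $\zeta\in\mathbf R$ consider
$$(\mathrm{SVIP})_{w,\zeta}:\qquad \text{find }(p,x)\text{ such that } w+pf\in Ax\ \text{ and }\ p=\sigma(x)+\zeta,$$
$$(\mathrm{OPVIP})_w:\qquad \min H(p,x)\ \text{ subject to } |p|\le m,\ w+pf\in Ax .$$

**Definition 4.1.** Let $\operatorname{dist}(w+p_nf,Ax_n)\to0$. The sequence $\{(p_n,x_n)\}$ is *approximating* for $(\mathrm{SVIP})_{w,\zeta}$ if also $p_n-\sigma(x_n)\to\zeta$. It is *approximating* for $(\mathrm{OPVIP})_w$ if also $|p_n|\le m$ and $\limsup H(p_n,x_n)$ does not exceed the optimal value. Both kinds of well-posedness are defined as in Definition 3.1.

**Theorem 4.2.** *Under the assumptions of Theorem 3.7, a generic $w$ has the following property. For all $\sigma,\zeta,H,m$ as above, both $(\mathrm{SVIP})_{w,\zeta}$ and $(\mathrm{OPVIP})_w$ are well-posed in the generalized sense. In particular, each is well-posed if and only if its solution is unique.*

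*Proof.* Take $w$ with $\beta_m(w)=0$ for all $m$. The set
$$\mathcal G_m=\{(p,x):\ |p|\le m,\ w+pf\in Ax\}$$
is compact. It projects onto $[-m,m]$ with convex fibers, so it is connected. For $m>|\zeta|+\sup|\sigma|$, the function $p-\sigma(x)-\zeta$ changes sign on $\mathcal G_m$. Hence the system is solvable. The optimization problem is solvable by compactness.

Along an approximating sequence for either problem, $\{p_n\}$ is bounded. So a subsequence converges to a point of some $\mathcal G_m$. This point is a solution, by continuity of $\sigma$ or lower semicontinuity of $H$. □

**Theorem 4.3.** *Let $X$ be a separable infinite-dimensional Hilbert space, $\|f\|=1$ and $\varepsilon>0$. There are a firmly nonexpansive, coercive bijection $A$ of $X$ and an $\varepsilon$-Lipschitz function $\sigma:X\to[-\varepsilon,\varepsilon]$ with the following property. For every $w\in X$ and every $\zeta\in\mathbf R$, the system $(\mathrm{SVIP})_{w,\zeta}$ has a bounded approximating sequence with no convergent subsequence.*

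*Proof.* Identify $X$ with $\mathbf R\times\ell_2$ so that $f=(1,0)$. Apply Proposition 3.4 with $d=1$ and $\delta<\varepsilon$, and put
$$A=(I+T_0)^{-1},\qquad x_k=y_k+T_0(y_k)\quad(k\in\Lambda).$$
Then $Ax_k=y_k$. By Proposition 3.4(i), $\|x_k-x_j\|\ge1$ for $j\ne k$.

List the pairs $(V,\theta)$ in which $V$ belongs to a countable base of open sets and meets $E$, and $\theta\in[-\varepsilon/2,\varepsilon/2]$ is rational. Each such $V$ contains $y_k$ for infinitely many $k$. So we can assign to each pair a different index $k$ with $y_k\in V$, and set $\sigma(x_k)=\theta$. This function is $\varepsilon$-Lipschitz on the chosen points. Extend it to $X$ with the same Lipschitz constant and bound.

Given $w$ and $\zeta$, Proposition 3.4(ii) provides $p$ with $|p-\zeta|\le\varepsilon/2$ and $w+pf\in E$. There are then distinct indices $k_n$ with
$$y_{k_n}\to w+pf,\qquad \sigma(x_{k_n})\to p-\zeta .$$
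The sequence $\{(p,x_{k_n})\}$ is bounded and approximating, and its terms are at mutual distance at least $1$. This completes the proof. □

**Remark 4.4.**

(a) Theorem 4.3 says that $A-\sigma(\cdot)f$ is ill-posed at every right-hand side. It differs from the generically well-posed operator $A$ by a map of rank one, with arbitrarily small range and Lipschitz constant.

(b) Let $A$ be given by Theorem 3.5 with $P_1=\mathbf Rf$. For every $w$ and almost every $p_0\in[-m,m]$, the problem $(\mathrm{OPVIP})_w$ with $H(p,x)=(p-p_0)^2$ has a unique solution but is not well-posed in the generalized sense. So the analogue of [1, Theorem 4.7] fails for every perturbation $w$ of the constraint, while it holds generically in the cases of Theorem 4.2.
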